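# Optimal Electricity Storage Sharing without Alignment: Dominant Strategies for Three or More Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that share storage through a spot market may have no pure equilibrium in their investments. Wang, Yu and Wu stated that alignment conditions on the demands prevent this under single peaked Time-of-Use (ToU) pricing. We give a counterexample, and then change the billing so that no alignment is needed. We consider at least three risk-neutral firms with common information and storage technology, separately metered loads and batteries, a conditionally atomless total load, and a unique optimal total capacity. Rates may be multi-peaked and random, provided they are bounded and lowest in the off peak period. Demands may be dependent and storage may be lossy.

In our mechanism each firm serves a fixed fraction of the total load, and any two firms settle their difference at a price read from a third firm's meter. The rule is budget balanced and uses neither demand statistics nor the storage cost. Socially optimal investment and operation is a dominant strategy. The equilibrium capacities are unique, whether firms invest simultaneously or in sequence, and no coalition gains by leaving. For two firms that choose only their capacities, no deficit-free rule with this little information is always efficient and individually rational in dominant strategies.

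## I. Introduction

A battery that is idle in one firm can cover the peak demand of its neighbor. A local spot market allocates the stored energy well once the batteries are in place. Investment is harder to coordinate. By adding capacity, a firm changes the price at which its own demand is billed, and this makes its cost nonconvex.

Wang, Yu and Wu [1] study this problem for single peaked ToU pricing with demands that are independent across periods. Their main theorem states that, under alignment conditions, the investment game has a unique Nash equilibrium (N.E.), which is socially optimal and coalitionally stable. They leave dynamic pricing and sequential investment open.

We obtain these conclusions without alignment, in dominant strategies, and under dynamic pricing. Sequential investment leads to the same outcome. Some change of mechanism is unavoidable, because the market of [1] can lack a pure N.E. even when all the hypotheses of [1] hold.

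### A. Related Work

Kalathil *et al.* introduced the investment game and the alignment condition for two tiers, with an example of nonexistence when alignment fails [2]. Chakraborty *et al.* found core allocations for cooperative storage sharing [3]. Cost allocation by dual prices goes back to Owen [4], and Yu *et al.* recently applied it to co-investment [5]. These cooperative models treat investment as a joint decision. Jiang *et al.* bounded the welfare lost through strategic battery operation [6].

For a single user, van de Ven *et al.* derived a two-threshold policy under Markovian rates and demands [7]. Z. Wang *et al.* treated multi-peaked tariffs with reservations that do not depend on capacity [8]. Section III-A adapts these policies. Both [1] and [8] value stored energy at the expected rate of the next grid purchase, which suggested our metered price.

The closest mechanism we know is that of Anupindi *et al.* for inventory pooling [9]. It combines fixed profit shares with side payments evaluated at the first-best stock, so its designer must know the demand law and the costs. Fixed fractions of a total load are traded in default service auctions [10]. Letting other agents determine the terms that an agent faces is a classical device, due to Groves and Ledyard [11], Hurwicz [12] and Shleifer [13]. What we add is that a third firm's own battery operation reveals the correct price, so nothing has to be estimated or reported.

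### B. Our Contributions

Under the assumptions of Section II, we prove the following.

- *Failure of alignment:* The conditions of [1] do not ensure a pure N.E., even with three tiers (Proposition 5.1).
- *Sharing in dominant strategies:* For three or more firms, a rule that uses only rates and meter readings is efficient, budget balanced and coalitionally stable, for any order of investment (Theorem 6.1).
- *Repair of the spot market:* For three or more firms, the market of [1] can also be kept. A correction that vanishes in equilibrium gives it a unique, efficient equilibrium (Theorem 6.2).
- *Need for a third firm:* The dominant strategy result has no analogue for two firms, in the sense of Theorem 6.3.

Section II gives the model, and Section III solves the problem of one firm. Section IV defines the games. Section V examines three tiers, Section VI contains the general results, and Section VII concludes. All proofs are in the Appendix.

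## II. Model of Storage Sharing

An aggregator connects $n$ firms to the grid. A day has an off peak period $0$, with constant rate $\pi_0=\pi_\ell$, followed by periods $1,\dots,T$. In period $t$ the rate is $\pi_t$, firm $i$ consumes $X^i_t$, and the total load is $X_t=\sum_iX^i_t$. Off peak consumption plays no role and is omitted.

The information $\mathcal F_t$ is generated by the rates, the demands and any finite-dimensional forecasts up to period $t$. We take $\mathcal F_0$ trivial and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We assume:

1. Rates are exogenous, and $0\le\pi_\ell\le\pi_t\le\bar\pi$ for a constant $\bar\pi$. Nothing is sold to the grid.
2. Demands are inelastic, nonnegative and integrable. Given $\mathcal F_{t-1}$, the law of $X_t$ has no atoms.
3. All storage has amortized daily cost $\pi_s>0$ and round-trip efficiency $\eta\in(0,1]$. It has no power limit or leakage, and it is refilled off peak.
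4. Firms are risk neutral, observe $\mathcal F_t$, and know the probability law.
5. Loads and batteries are metered separately. Firms do not see each other's battery readings during the day.
6. The socially optimal total capacity $C^*$ is unique.

We do not require a single peak, deterministic rates, independence or alignment. Assumption 5 is not made in [1]. It lets the aggregator bill consumption and battery use differently.

## III. Optimal Control and Prices for a Standalone Firm

We measure stored energy in deliverable units, so refilling one unit off peak costs $\theta=\pi_\ell/\eta$. A *plan* for capacity $c$ is an adapted sequence of levels $v_t\in[0,c]$ with $v_0=c$. In period $t$ it draws the net energy

$$d_t(v)=(v_t-v_{t-1})^+/\eta-(v_{t-1}-v_t)^+.$$

The plan *serves* a load $Y$ if the grid purchases $z_t=Y_t+d_t(v)$ are nonnegative. Its expected cost is then

$$K(c,v;Y)=\pi_sc+\mathbb E\Big[\sum_{t=1}^T\pi_tz_t+\theta(c-v_T)\Big].\tag{1}$$

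The social cost of capacity $C$ is $S(C)=\inf_vK(C,v;X)$, and $C^*$ is its minimizer.

### A. Control Policy and Spot Prices

We define the marginal value $h_t(y)$ of stored energy by backward recursion. Put $h_T(y)=\theta$ for $y\ge0$, and $h_t(y)=+\infty$ for $y<0$ and all $t$. For $y\ge0$, let

$$
\begin{aligned}
P_t(y)&=\min\{\pi_t,\ h_t(y-X_t)\},\\
W_t(y)&=\max\big\{P_t(y),\ \min\{\pi_t/\eta,\ h_t(y)\}\big\},\\
h_{t-1}(y)&=\mathbb E_{t-1}W_t(y).
\end{aligned}\tag{2}
$$

The charging threshold is $N_t=\inf\{y\ge0:h_t(y)\le\pi_t/\eta\}$. The reservation is $M_t=\inf\{y\ge0:h_t(y)\le\pi_t\}$. Thus $N_t\le M_t\le\infty$. For capacity $C$, consider the plan with $u_0=C$ and

$$u_t=\max\big\{u_{t-1}-X_t,\ \min\{M_t,u_{t-1}\},\ \min\{N_t,C\}\big\}.\tag{3}$$

The *spot price* is $p_t(C)=P_t(u_{t-1})$. The bill for firm $i$'s demand and the rent earned by a unit of capacity are

$$B_i(C)=\mathbb E\sum_{t=1}^Tp_t(C)X^i_t,\qquad R(C)=\mathbb E\sum_{t=0}^T\big(h_t(C)-\pi_t/\eta\big)^+.$$

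Write $B=\sum_iB_i$.

**Lemma 3.1.** *Let $C\ge0$.*

*(a) We have $p_t(C)\le\pi_t$, with equality whenever the plan $u$ buys from the grid. Every plan $v$ for any capacity $c$ satisfies*

$$\mathbb E\Big[\sum_{t=1}^Tp_t(C)d_t(v)+\theta(c-v_T)\Big]\ge-cR(C),$$

*with equality when $(c,v)$ is a nonnegative multiple of $(C,u)$.*

*(b) The plan $u$ is optimal. The function $S$ is convex and continuously differentiable, with $S'=\pi_s-R$ and $S(C)=B(C)+CS'(C)$.*

*(c) We have $S(C^*)=B(C^*)$. Any group $A$ of firms that operates on its own, with any batteries, has expected cost at least $\sum_{i\in A}B_i(C^*)$.*

### B. Reading the Price from a Meter

Computing $p_t(C)$ requires the probability law. We now define a substitute that requires only one day's readings. Let $v$ be a plan with grid purchases $z$. Put $\hat w_{T+1}=\theta$ and

$$
\hat w_t=\begin{cases}\pi_t/\eta,&v_t>v_{t-1},\\ \pi_t,&v_t<v_{t-1}\text{ and }z_t>0,\\ \hat w_{t+1},&\text{otherwise,}\end{cases}
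\qquad
\hat p_t=\begin{cases}\pi_t,&z_t>0,\\ \hat w_{t+1},&z_t=0.\end{cases}\tag{4}
$$

We call $\hat p_t$ the *metered price*. If the firm buys from the grid, it is the current rate. Otherwise it is the rate at which the energy taken from the battery is later made up. It is unchanged when the load and the plan are scaled together.

**Lemma 3.2.** *For every $C\ge0$ and every optimal plan that serves $X$ with capacity $C$,*

$$\mathbb E_t\,\hat p_t=p_t(C),\qquad t=1,\dots,T.$$

The lemma covers every optimal plan, so a firm cannot move the expected price by the way it breaks ties.

## IV. Sharing and Investment Games

### A. Capacity Decision Game

In the market of [1], firms buy capacities $c_i\ge0$ with total $C$. The aggregator posts the prices $p_t(C)$, and firms take them as given in daily operation. When $\eta=1$, $p_t(C)$ is the conditional expected rate of the next grid purchase, which is the price in [1, Eq. (20)] (see Appendix A).

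By Lemma 3.1(a), the plans $(c_i/C)u$ are best responses to these prices and balance the aggregator's budget. (If $C=0$, all plans are zero.) This gives the *Capacity Decision Game* (CDG), with costs

$$\mathcal I_i(c)=c_i\big(\pi_s-R(C)\big)+B_i(C).\tag{5}$$

At every profile with $C=C^*$, firm $i$ pays $B_i(C^*)$. These are the costs we aim to implement.

### B. Slice Game

Let $n\ge3$. Fix shares $\omega_i>0$ with sum one, for example proportional to the firms' connection ratings. For each pair of firms fix a *referee* $k(i,j)=k(j,i)\notin\{i,j\}$. Define the swap volumes

$$Z^{ij}_t=\omega_jX^i_t-\omega_iX^j_t.$$

They satisfy

$$Z^{ji}_t=-Z^{ij}_t,\qquad\sum_{j\ne i}Z^{ij}_t=X^i_t-\omega_iX_t.\tag{6}$$

**Mechanism 1.** In each period, firm $i$ supplies the slice $\omega_iX_t$ of the total load. It uses its own battery as it likes and pays the grid rate for its purchases. At the end of the day, firm $i$ pays firm $j$ the signed amount

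$$\sum_{t=1}^T\hat p^{\,k(i,j)}_tZ^{ij}_t,$$

where $\hat p^{\,k}$ is the metered price (4) of firm $k$.

The volume $Z^{ij}_t$ is what $j$ supplied toward $i$'s demand, less what $i$ supplied toward $j$'s. The mechanism induces the following game.

*Players:* The $n$ firms.

*Strategy Spaces:* Firm $i$ chooses a capacity $c_i\ge0$ and a plan $v^i$ that serves $\omega_iX$.

*Utilities:* Firm $i$ minimizes

$$K(c_i,v^i;\omega_iX)+\mathbb E\sum_{j\ne i}\sum_{t=1}^T\hat p^{\,k(i,j)}_tZ^{ij}_t.\tag{7}$$

Operation is part of the strategy, so no firm is assumed to take sharing prices as given.

In the *sequential* version, the firms choose capacities in a fixed sequence of rounds. Each firm moves once and sees the earlier rounds. All capacities then become public, and the firms choose their plans.

## V. Analysis for Three-Tier ToU

Consider the lossless ramp-down scheme of [1]. It has $T=2$ and constant rates $\pi_1>\pi_2>\pi_\ell$.

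### A. Spot Market

The alignment conditions of [1] require that, for each firm $i$, both

$$\mathbb E[X^i_1\mid X_1=r]\quad\text{and}\quad\mathbb E[X^i_1+X^i_2\mid X_1+X_2=r]\tag{8}$$

be nondecreasing in $r$.

**Proposition 5.1.** *Let $n\ge2$ and $0<\pi_s<\pi_2-\pi_\ell$. There are demands that are independent across periods, have positive differentiable densities on $[0,\infty)$, and satisfy the alignment conditions, but for which the CDG has no pure N.E.*

**Remark.** Theorems 5.3 and 6.1 of [1] therefore fail as stated in the arXiv version. The candidate capacity of a firm is a weighted average of the two functions in (8). The proof in [1] differentiates this average with the weights held fixed, but the weights depend on $r$.

### B. Slice Mechanism

Take the rates $\pi_1=52$, $\pi_2=28$ and $\pi_\ell=13$ cents from the case study in [1]. Its storage cost of $14$ cents is covered by Proposition 5.1. Under Mechanism 1 the firms discharge greedily, and (4) becomes:

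| The referee's battery runs out | $\hat p_1$ | $\hat p_2$ |
|---|---|---|
| in the peak | 52 | 28 |
| in the partial peak | 28 | 28 |
| not at all | 13 | 13 |

Suppose referee $k$ owns $\omega_kC$. Its battery then runs out exactly when a pooled battery of size $C$ would. The table thus reproduces the spot prices in conditional expectation, and neither party to the swap can influence it.

## VI. General Dynamic Pricing Scenario

Our main result is the following.

**Theorem 6.1.** *Suppose Assumptions 1–6 hold and $n\ge3$. For any shares and referees, Mechanism 1 has these properties.*

*(a) Budget balance: the aggregator breaks even on every day and at every strategy profile.*

*(b) Dominance: buying $\omega_iC^*$ and operating it optimally for the load $\omega_iX$ is a dominant strategy. It strictly dominates every strategy not of this form. Hence an N.E. exists, and its capacities are unique.*

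*(c) Social optimality: in every N.E. the total expected cost is $S(C^*)$, and firm $i$ has expected cost $B_i(C^*)$.*

*(d) Coalitional stability: in every N.E., no group of firms can lower its total expected cost by leaving.*

*(e) Sequential investment: for every sequence of rounds, a subgame perfect equilibrium exists. Every such equilibrium has the capacities in (b) and the costs in (c).*

**Remark.** The shares decide who owns the batteries, but they do not affect expected costs. In particular, whenever the equilibrium described in [1] exists, each firm has the same expected cost here as there. A participant with no demand breaks even. Two consuming firms can therefore use the mechanism by giving an outside investor an arbitrarily small share.

Away from equilibrium, Mechanism 1 may use the installed batteries inefficiently. An aggregator that can compute spot prices, as in [1], may prefer to keep the pooled market.

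**Mechanism 2.** Run the spot market of Section IV-A. In addition, with $k=k(i,j)$, firm $i$ pays firm $j$ the signed amount

$$\sum_{t=1}^T\big(p_t(c_k/\omega_k)-p_t(C)\big)Z^{ij}_t.\tag{9}$$

This rule does not use $\pi_s$. At every capacity profile it is budget balanced and dispatches the batteries optimally.

A *coarse correlated equilibrium* is a distribution of capacity profiles under which no firm gains by committing to a fixed capacity. Every pure or mixed N.E. is one.

**Theorem 6.2.** *Suppose Assumptions 1–6 hold and $n\ge3$. In the CDG with the payments (9), the profile $c_i=\omega_iC^*$ is a strict N.E. and the only coarse correlated equilibrium. At this profile the payments (9) vanish on every day, and firm $i$ has expected cost $B_i(C^*)$. The outcome is socially optimal and coalitionally stable.*

Both mechanisms use a third firm. To see why one is needed for dominant strategies, take $T=1$, $\pi_\ell=0$ and $\pi_1=\eta=1$, and let the total load be uniform on $[0,1]$. An *instance* consists of a storage cost $\pi_s\in(0,1)$ and a joint law of the demands with this total.

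A *billing rule* charges firm $i$ an amount $f_i(c;x^1,\dots,x^n)$, bounded and measurable in the realized demands for each capacity profile $c$. The firm's cost is $\pi_sc_i+\mathbb Ef_i$. The rule is *deficit-free* if

$$\sum_if_i\ge\Big(\sum_ix^i-\sum_ic_i\Big)^+.$$

The rule *solves* an instance if there is a profile of dominant strategies at which the costs add up to $S(C^*)$ and no firm pays more than its standalone optimum.

**Theorem 6.3.** *In this two-tier setting:*

*(a) For $n\ge2$, a deficit-free billing rule that solves every instance exists if and only if $n\ge3$.*

*(b) Let $n=2$. Allow each firm to choose arbitrary messages or plans along with its capacity, and allow the bills to depend on these and on the joint law, but not on $\pi_s$. For some joint law, no deficit-free rule yields the costs $B_i(C^*)$ in dominant strategies for all $\pi_s\in(0,1)$.*

## VII. Conclusions and Future Work

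Under Assumptions 1–6, three or more firms can share storage efficiently without any alignment of their demands. It suffices to settle the differences between their loads at prices taken from third parties. This covers dynamic pricing, and sequential investment by a fixed set of firms.

Coalitional stability here means that no group gains by leaving. We do not claim protection against collusion between a firm and its referee. It also remains open to treat firms with different storage costs or private forecasts, and to find a metered price for batteries with power limits.

## Appendix

### A. Proof of Lemma 3.1

**Regularity.** We claim that on $[0,\infty)$ each $h_t$ is continuous and nonincreasing, with values in $[\theta,\bar\pi/\eta]$. This holds for $t=T$. If it holds for $t$, then $W_t$ is nonincreasing, takes values in the same interval, and is continuous except possibly at $y=X_t$. Integrate against a regular conditional law given $\mathcal F_{t-1}$. Assumption 2 and dominated convergence give the claim for $t-1$. It follows that $R$ is continuous and nonincreasing.

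**Prices along the plan.** Fix $C$ and write $p_t=p_t(C)$. Put $w_t=W_t(u_{t-1})$ for $1\le t\le T$, and $w_0=w_{T+1}=\theta$. For $0\le t\le T$ define

$$m_t=\mathbb E_tw_{t+1}-w_t=h_t(u_t)-w_t.$$

By continuity, $h_t(N_t)=\pi_t/\eta$ if $0<N_t<\infty$, and $h_t(M_t)=\pi_t$ if $0<M_t<\infty$. For $t\ge1$ and $y=u_{t-1}$, equations (2) and (3) therefore give:

| Case | $u_t$ | $p_t$ | $w_t$ | $m_t$ |
|---|---|---|---|---|
| $y<N_t$ | $\min\{N_t,C\}$ | $\pi_t$ | $\pi_t/\eta$ | $(h_t(C)-\pi_t/\eta)^+$ |
| $N_t\le y<M_t$ | $y$ | $\pi_t$ | $h_t(y)$ | $0$ |
| $y-X_t<M_t\le y$ | $M_t$ | $\pi_t$ | $\pi_t$ | $-(\pi_t-h_t(0))^+$ |
| $M_t\le y-X_t$ | $y-X_t$ | $h_t(u_t)$ | $h_t(u_t)$ | $0$ |

Also $m_0=h_0(C)-\theta\ge0$. We read off four facts.

- The plan $u$ serves $X$ and buys nothing in the last row. So $p_t=\pi_t$ whenever it buys.
- Always $p_t\le w_t\le p_t/\eta$. We have $w_t=p_t/\eta$ when $u$ rises and $w_t=p_t$ when $u$ falls.
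- If $m_t>0$ then $u_t=C$. If $m_t<0$ then $u_t=0$.
- In the last three rows $C\ge N_t$. So $m_t^+=(h_t(C)-\pi_t/\eta)^+$ in all cases, and $R(C)=\mathbb E\sum_{t=0}^Tm_t^+$.

When $\eta=1$ we have $w_t=p_t$. The price then equals $\pi_t$ if $u$ buys and $\mathbb E_tp_{t+1}$ otherwise, with $p_{T+1}=\pi_\ell$. This identifies it with the price of [1].

**Part (a).** For any plan $v$ for capacity $c$, summation by parts gives

$$\sum_{t=1}^Tw_t(v_t-v_{t-1})+\theta(c-v_T)=-\sum_{t=0}^Tv_t(w_{t+1}-w_t).$$

Since $v$ is adapted, the right side has expectation $-\mathbb E\sum_tv_tm_t$. Hence

$$\mathbb E\Big[\sum_{t=1}^Tp_td_t(v)+\theta(c-v_T)\Big]=-cR(C)+\Delta(v),$$

where

$$
\begin{aligned}
\Delta(v)={}&\mathbb E\sum_{t=1}^T\Big[(p_t/\eta-w_t)(v_t-v_{t-1})^++(w_t-p_t)(v_{t-1}-v_t)^+\Big]\\
&+\mathbb E\sum_{t=0}^T\Big[m_t^+(c-v_t)+(-m_t)^+v_t\Big].
\end{aligned}\tag{10}
$$

By the four facts, every term is nonnegative, and every term vanishes for multiples of $(C,u)$. The bound $p_t\le\pi_t$ is immediate from (2).

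**Part (b).** If $v$ serves $X$ with purchases $z$, then

$$K(c,v;X)=B(C)+c\big(\pi_s-R(C)\big)+\mathbb E\sum_{t=1}^T(\pi_t-p_t)z_t+\Delta(v).\tag{11}$$

The last two terms are nonnegative and vanish for $(C,u)$. So $u$ is optimal, $S(C)=B(C)+C(\pi_s-R(C))$, and

$$S(c)\ge S(C)+(c-C)\big(\pi_s-R(C)\big)\quad\text{for all }c,C\ge0.$$

Thus $S$ is convex and has the continuous subgradient $\pi_s-R$, which must be its derivative.

**Part (c).** At the minimizer, $S'(C^*)\ge0$ and $C^*S'(C^*)=0$. The second relation gives $S(C^*)=B(C^*)$.

Now let a group $A$ operate batteries of total capacity $c$. Its grid purchases are nonnegative, so repricing them at $p_t(C^*)\le\pi_t$ cannot raise its cost. Applying (a) to each battery shows that the cost is at least

$$\sum_{i\in A}B_i(C^*)+cS'(C^*)\ge\sum_{i\in A}B_i(C^*).\qquad\blacksquare$$

### B. Proof of Lemma 3.2

Let $v$ be optimal for capacity $C$, and let $A_t$ be the event $\{0<v_t<C\}$. The last two terms of (11) vanish. By (10), almost surely:

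1. if $z_t>0$, then $p_t=\pi_t$;
2. if $v_t>v_{t-1}$, then $w_t=p_t/\eta$;
3. if $v_t<v_{t-1}$, then $w_t=p_t$;
4. on $A_t$, we have $\mathbb E_tw_{t+1}=w_t$.

Since $v_{t-1}$ is $\mathcal F_{t-1}$-measurable, Assumption 2 gives $X_t\notin\{0,v_{t-1}\}$ almost surely. If $z_t=0$, then $v_t=v_{t-1}-X_t$. Therefore

$$z_t=0\ \Longrightarrow\ 0<v_t<v_{t-1}\le C.\tag{12}$$

We show by backward induction that

$$\mathbb E_t\hat w_{t+1}=w_t\quad\text{on }A_t.\tag{13}$$

For $t=T$ this is item 4. Assume it for $t$, and work on $A_{t-1}$. The three cases that define $\hat w_t$ are $\mathcal F_t$-measurable.

In the first two cases $z_t>0$, so items 1–3 give $\hat w_t=w_t$. In the third case, either $v_t=v_{t-1}$ or $z_t=0$. Either way $A_t$ holds, using (12) for the latter. So $\mathbb E_t\hat w_t=\mathbb E_t\hat w_{t+1}=w_t$.

Thus $\mathbb E_t\hat w_t=w_t$ on $A_{t-1}$. Taking $\mathbb E_{t-1}$ and using item 4 proves (13) for $t-1$.

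Finally, if $z_t>0$, then $\hat p_t=\pi_t=p_t$. If $z_t=0$, then (12), (13) and item 3 give $\mathbb E_t\hat p_t=w_t=p_t$. $\blacksquare$

### C. Proof of Proposition 5.1

Put $\alpha=\pi_1-\pi_2$, $\beta=\pi_2-\pi_\ell$ and $U=X_1+X_2$. The spot prices are

$$p_1=\pi_\ell+\alpha\mathbf 1\{X_1>C\}+\beta\Pr(U>C\mid\mathcal F_1),\qquad p_2=\pi_\ell+\beta\mathbf 1\{U>C\}.$$

Hence

$$
\begin{aligned}
R(C)&=\alpha\Pr(X_1>C)+\beta\Pr(U>C),\\
B_i(C)&=\text{const}+\alpha\,\mathbb E[X^i_1;X_1>C]+\beta\,\mathbb E[X^i_1+X^i_2;U>C].
\end{aligned}
$$

**The demands.** Let $X_1$ have density $\varphi(x)=a_\kappa/(1+e^{\kappa(x-1)})$ on $[0,\infty)$, where $a_\kappa$ normalizes. As $\kappa\to\infty$, we have $a_\kappa\to1$, and $X_1$ tends in law to the uniform distribution on $[0,1]$. Let $X_2$ be independent of $X_1$ and exponential with rate $\lambda$.

As $\lambda$ runs over $(0,\infty)$, $R(1)$ moves continuously from $\beta+\alpha\Pr(X_1>1)$ to $(\alpha+\beta)\Pr(X_1>1)$. For large $\kappa$ we can therefore choose $\lambda=\lambda_\kappa$ with $R(1)=\pi_s$. These rates stay in a compact subset of $(0,\infty)$, since otherwise $R(1)$ would tend to $\beta$ or $0$ along a subsequence.

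Let $\varepsilon=1/(2n)$. Firm 1 consumes $\varepsilon X_1$ and $2\varepsilon X_2$, and the other firms split the rest equally. All individual densities are positive and differentiable.

The first function in (8) is linear and increasing. For the second we use Efron's theorem [14]: if two independent variables have log-concave densities, then the conditional mean of a coordinatewise nondecreasing function of them, given their sum, is nondecreasing in the sum. Both densities here are log-concave, so alignment holds.

**The only candidate.** Define

$$g(r)=\int_0^r\lambda e^{-\lambda(r-x)}\varphi(x)\,dx,\qquad q(r)=\int_0^r(r-x)\lambda e^{-\lambda(r-x)}\varphi(x)\,dx.$$

Let $\delta=-R'=\alpha\varphi+\beta g>0$ and $\gamma_i=-B_i'/\delta$. Then $\gamma_i\ge0$ and $\sum_i\gamma_i(r)=r$. Moreover,

$$\gamma_1(r)=\varepsilon\Big(r+\frac{\beta q(r)}{\delta(r)}\Big),\qquad\frac{\partial\mathcal I_i}{\partial c_i}=\pi_s-R(C)+\delta(C)\big(c_i-\gamma_i(C)\big).$$

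At a pure N.E. each partial derivative is nonnegative, and it is zero if $c_i>0$. Summing over all firms gives $R(C)\le\pi_s$, so $C\ge1$. Summing over the firms with $c_i>0$ gives $R(C)\ge\pi_s$. Hence $C=1$, all the partial derivatives vanish, and $c_1=\gamma_1(1)>0$. At this profile,

$$\frac{\partial^2\mathcal I_1}{\partial c_1^2}=\delta(1)\big(2-\gamma_1'(1)\big).\tag{14}$$

**The candidate fails.** We have $g'=\lambda(\varphi-g)$ and $q'=g-\lambda q$. So at $r=1$ the quantities $g,q,g',q',\delta$ stay bounded as $\kappa\to\infty$, while $q$ and $\delta$ stay bounded away from zero. On the other hand, $\varphi'(1)=-\kappa a_\kappa/4\to-\infty$. Therefore

$$\gamma_1'(1)=\varepsilon\Big(1+\frac{\beta q'}{\delta}-\frac{\beta q(\alpha\varphi'+\beta g')}{\delta^2}\Big)\Big|_{r=1}\longrightarrow+\infty.$$

For large $\kappa$, (14) is negative, so firm 1 is not at a best response. $\blacksquare$

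### D. Proof of Theorem 6.1

(a) The slices add up to the total load. Every grid purchase is passed on at cost, and the swap payments cancel by (6).

(b) Firm $i$ referees none of its own swaps, so the second term of (7) does not depend on its strategy. By homogeneity, the first term is

$$\omega_iK(c_i/\omega_i,\ v^i/\omega_i;\ X)\ge\omega_iS(c_i/\omega_i)\ge\omega_iS(C^*).$$

The first inequality is an equality exactly when the plan is optimal. The second is an equality exactly when $c_i=\omega_iC^*$. Both can be attained, by Lemma 3.1(b).

(c) Take any capacities, and suppose every firm uses a plan that is optimal for its capacity. Lemma 3.2 and scale invariance give $\mathbb E_t\hat p^{\,k}_t=p_t(c_k/\omega_k)$. Since $Z^{ij}_t$ is $\mathcal F_t$-measurable, the cost (7) equals

$$\omega_iS(c_i/\omega_i)+\tau_i(c_{-i}),\qquad\tau_i(c_{-i})=\mathbb E\sum_{j\ne i}\sum_{t=1}^Tp_t\Big(\frac{c_{k(i,j)}}{\omega_{k(i,j)}}\Big)Z^{ij}_t.\tag{15}$$

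In equilibrium $c_k/\omega_k=C^*$ for all $k$. Then (6) gives $\tau_i=B_i(C^*)-\omega_iB(C^*)$. Since $S(C^*)=B(C^*)$, firm $i$ pays $B_i(C^*)$, and these costs add up to $S(C^*)$.

(d) This follows from (c) and Lemma 3.1(c).

(e) After any capacity profile, the argument in (b) shows that the equilibrium plans are exactly the optimal ones. The continuation costs are therefore (15), however ties are broken.

In the last investment round, each moving firm has the unique best response $\omega_iC^*$ after every history. Suppose the same holds in all rounds after a given one. A firm moving in the given round then cannot influence any other capacity, so it cannot influence $\tau_i$. Its unique best response is again $\omega_iC^*$. Backward induction gives both existence and the stated outcome. $\blacksquare$

### E. Proof of Theorem 6.2

By (6), the payments (9) add $\tau_i(c_{-i})-B_i(C)+\omega_iB(C)$ to the cost (5). By Lemma 3.1(b), the new cost is $J_i(c)+\tau_i(c_{-i})$, where

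$$J_i(c)=c_iS'(C)+\omega_iB(C)=\omega_iS(C)+(c_i-\omega_iC)S'(C).$$

The term $\tau_i$ is bounded and does not depend on $c_i$, so it affects no equilibrium condition. We have $\sum_iJ_i(c)=S(C)$. Also $J_i\ge-C^*R(0)$, so the expectations below are well defined.

Put $c^*_i=\omega_iC^*$ and $L(C)=S(C)+(C^*-C)S'(C)$. Convexity gives $L\le S(C^*)$. With $C_{-i}=\sum_{j\ne i}c_j$, it follows that

$$J_i(c^*_i,c_{-i})=\omega_iL(c^*_i+C_{-i})\le\omega_iS(C^*)\quad\text{for all }c_{-i}.\tag{16}$$

**Existence.** Suppose firm $i$ alone deviates from $c^*$, so that $C\ne C^*$. Applying (16) to the other firms gives

$$J_i\ge S(C)-(1-\omega_i)S(C^*)>\omega_iS(C^*)=J_i(c^*).$$

Thus $c^*$ is a strict N.E.

**Uniqueness.** In a coarse correlated equilibrium,

$$\mathbb EJ_i(c)\le\omega_i\,\mathbb EL(c^*_i+C_{-i})\le\omega_iS(C^*).$$

Summing over $i$ gives $\mathbb ES(C)\le S(C^*)$. Hence $C=C^*$ almost surely, and all these inequalities are equalities. If $C^*=0$, uniqueness follows at once.

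If $C^*>0$, then $L(r)=S(C^*)$ only at $r=C^*$. Indeed, equality at another point would make $S$ affine between $r$ and $C^*$, with slope $S'(C^*)=0$, contrary to Assumption 6. So $c^*_i+C_{-i}=C^*=C$ almost surely, which means $c_i=c^*_i$.

At $c^*$ we have $c_k/\omega_k=C$ for every $k$, so (9) vanishes. The remaining claims follow from (5) and Lemma 3.1(c). $\blacksquare$

### F. Proof of Theorem 6.3

For $n\ge3$, use Mechanism 1 with greedy discharge, which is optimal here. With $x=\sum_jx^j$, it is the billing rule

$$f_i=(\omega_ix-c_i)^++\sum_{j\ne i}\mathbf 1\{\omega_{k(i,j)}x>c_{k(i,j)}\}\,(\omega_jx^i-\omega_ix^j).$$

It is deficit-free, since $\sum_if_i=\sum_i(\omega_ix-c_i)^+\ge(x-C)^+$. It solves every instance by (15) and Theorem 6.1.

Now let $n=2$ and write $\rho=\pi_s$. The social cost $\rho C+\mathbb E(X-C)^+$ has the unique minimizer $1-\rho$. Its minimum is $b(\rho)=\rho-\rho^2/2$.

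**An envelope identity.** This step allows the larger strategy spaces of part (b). Fix a joint law and put $F_i=\mathbb Ef_i$. Suppose that for every $\rho\in(0,1)$ there are dominant strategies $\sigma_i(\rho)$, with capacities $c_i(\rho)$ and costs $b_i(\rho)$, such that $b_1+b_2=b$. We show that

$$\frac{db_i}{d\rho}=c_i(\rho),\quad\text{and }c_i\text{ is nonincreasing.}\tag{17}$$

Since the rule is deficit-free, $b_1+b_2=b$ forces $c_1(\rho)+c_2(\rho)=1-\rho$. Let a tilde denote values at another cost $\tilde\rho$. Comparing $\sigma_i$ and $\tilde\sigma_i$ against one fixed strategy of the other firm gives $(\tilde\rho-\rho)(\tilde c_i-c_i)\le0$. Both capacities are thus nonincreasing. As their sum is $1-\rho$, both are 1-Lipschitz.

Dominance of $\tilde\sigma_1$ at $\tilde\rho$ and of $\sigma_2$ at $\rho$ gives

$$
\begin{aligned}
\tilde\rho\,\tilde c_1+F_1(\tilde\sigma_1,\sigma_2)&\le b_1(\rho)+(\tilde\rho-\rho)c_1,\\
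\rho\,c_2+F_2(\tilde\sigma_1,\sigma_2)&\le b_2(\tilde\rho)-(\tilde\rho-\rho)\tilde c_2.
\end{aligned}
$$

Because the rule is deficit-free, the left sides add up to at least $b(\tilde\rho)-(\tilde\rho-\rho)c_2$. Hence

$$b_1(\tilde\rho)-b_1(\rho)\le(\tilde\rho-\rho)(c_1+c_2-\tilde c_2).$$

Combining this with the same inequality with $\rho$ and $\tilde\rho$ exchanged, we get

$$\big|b_1(\tilde\rho)-b_1(\rho)-(\tilde\rho-\rho)c_1\big|\le(\tilde\rho-\rho)^2.$$

The argument is symmetric in the two firms, so (17) follows.

**Part (a).** Suppose a deficit-free billing rule solves every instance. For $s\in\{1/3,2/3\}$, let $Q_s$ be the law of $(sX,(1-s)X)$. Under $Q_s$ the standalone optima are $sb$ and $(1-s)b$. They add up to $b$, so each firm pays exactly its standalone optimum. By (17), $c_1(\rho)=s(1-\rho)$.

Let $G_s(c)$ be firm 1's expected bill under $Q_s$ at the profile $(c,0)$. By dominance, each $c\in(0,s)$ minimizes $y\mapsto(1-c/s)y+G_s(y)$. So $c/s-1$ is a subgradient of $G_s$ at $c$. It is continuous in $c$, and hence $G_s'(c)=c/s-1$ on $(0,s)$.

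Now take the law $(Q_{1/3}+Q_{2/3})/2$ and $\rho=3/4$. The dominant capacities must add up to $1/4$, so each lies in $[0,1/3)$. Against $c_2=0$, firm 1 has cost

$$\tfrac34c+\tfrac12\big(G_{1/3}(c)+G_{2/3}(c)\big),$$

whose derivative on $(0,1/3)$ is $(9c-1)/4$. Its dominant capacity is therefore $0$ or $1/9$. The same holds for firm 2. The total is at most $2/9<1/4$, a contradiction.

**Part (b).** Let $X^1=X\mathbf 1\{X<1/2\}$ and $X^2=X-X^1$. The required cost of firm 1 is

$$b_1(\rho)=B_1(1-\rho)=\mathbb E[X^1;X>1-\rho].$$

It is zero for $\rho\le1/2$ and positive for $\rho>1/2$. It is therefore not concave, which contradicts (17). $\blacksquare$
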